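# Exact minimax constants for robust factor estimation over mean-square Kolmogorov neighborhoods

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the estimation of the common component of a semiparametric factor model when the error law of each cell may deviate from a known smooth, symmetric, log-concave reference. The errors are independent. The deviations are uniformly small and bounded in mean-square Kolmogorov distance, at the level where bias and noise have the same order. The signal is incoherent, has fixed rank and has entries of subpolynomial size. The ratio of the sieve dimension to the number of time points tends to $a\in(0,\infty)$.

With no assumption on the strength of the factors, we find the exact asymptotic minimax risk among all estimators when $1/2\le a\le2$, and when $1/10\le a\le10$ and the normalized contamination radius is at least one. It is attained in polynomial time by Huber's score followed by a new singular value shrinkage. In this range, no estimator with values in the sieve is minimax once the radius is at least five. For strong factors and every $a$, the minimax risk is a strictly smaller constant of Hampel's type. We also show that the first formula needs some restriction on $a$.

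**MSC2020 subject classifications:** Primary 62F35, 62C20; secondary 62G05, 62H25.

**Keywords and phrases:** Factor model, Huber score, infinitesimal robustness, minimax constant, non-convex sieve, weak factors.

## 1. Introduction

The method of sieves fits the data over approximating spaces whose dimension grows with the sample size. Factor models are a leading case in which these spaces are not convex, since the fitted array must have low rank. Park et al. [22] developed least squares sieve estimation for such models. Bodelet and La Vecchia [6] replaced least squares by the Huber loss, studied the stability of the estimates over Kolmogorov neighborhoods and derived convergence rates. In their Section 2.4 they ask whether, and in what sense, the Huber loss is preferable to its competitors.

Rates cannot decide this, because many losses share the same rate. A comparison of constants meets two obstacles:

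- (i) the classical optimality of Huber's score for squared error concerns asymptotically linear estimators of a parameter of fixed dimension;
- (ii) a low-rank sieve has singular points, near which a factor is too weak for a linearization by an influence function.

We deal with both by computing the minimax risk, with its constant and among all estimators, over shrinking mean-square Kolmogorov neighborhoods. The signal is assumed to be incoherent and the reference error law to be known. The main theorem also restricts the aspect ratio of the problem (Assumption A3).

In this setting Huber's score is exactly optimal. The geometry of the sieve nevertheless changes the answer. The least favorable factors are weak, and the minimax risk exceeds the value suggested by the influence function. Under heavy contamination, a minimax estimator has to leave the sieve.

Section 2 discusses earlier work and previews the results. Section 3 fixes the notation. Section 4 gives a lower bound for arbitrary sieves. Section 5 treats the factor model and contains the main result, Theorem 2. Section 6 lists what remains open. The proofs are in the Appendix.

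## 2. Motivation and preview of the results

### 2.1. Low-rank arrays with contaminated cells

Outliers in large arrays often affect single cells; see Hubert et al. [17] for a survey. Convergence rates are known for many robust low-rank estimators; see Agarwal et al. [1], Chen et al. [8], Elsener and van de Geer [11] and He et al. [15]. Li and Neykov [19] obtain minimax rates for robust regression over star-shaped classes. These results do not identify the minimax constant.

Sharp constants are available in two other lines of work. The first starts with Huber [16] and Hampel et al. [14]. Bickel [5] and Rieder [24] treat regression over shrinking conditional neighborhoods. When the contamination is bounded in mean square over the design, a Huber-type score is optimal among asymptotically linear estimators. Donoho and Montanari [10] find the minimax variance within the family of Huber regression estimators in proportional dimension.

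The second line concerns matrix denoising. Shabalin and Nobel [26] and Gavish and Donoho [12] derive the optimal singular value shrinkage in white noise. Barash and Gavish [2] find the best shrinker under identically distributed random contamination. Montanari et al. [20] obtain the exact minimax operator norm risk under identically distributed non-Gaussian noise, by transforming the entries before shrinking.

In these matrix models the contamination cannot be tailored to the signal. In ours it can hide a factor, rotate it or create a false one. To our knowledge, no minimax constant has been obtained for this situation.

### 2.2. A first look at the constants

Suppose that $J$ series are observed at $T$ times and are driven by $L$ factors, whose loadings lie in a space of dimension $K$. Bias and noise have the same order when the root mean square contamination per cell is

$$\eta=r\{L\sqrt{TK}/(TJ)\}^{1/2}\tag{2.1}$$

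with $r$ fixed. This regime is a realistic one. The largest simulation in [6] has $K/T=0.45$, and 5% of outliers there corresponds to values of $r$ between 1.7 and 3.1.

Take a standard normal reference and $K=T$, and measure the total squared error in units of $LT$. Under the assumptions of Section 5, the minimax risk at $r=1$ is about 9.2 if the factors are known to be strong, and about 14.2 otherwise. At $r=0$ both formulas give 2. The gap between the two problems is therefore created by the contamination.

## 3. Setting

### 3.1. Notation and basic notions

We observe $y_i=g_i+\epsilon_i$, $i=1,\dots,n$. The vector $g$ belongs to a sieve space, and the errors are independent with distribution functions $F_i$. The reference distribution $F$ satisfies the following condition throughout.

**Condition 1.** *$F$ has a positive, even, three times continuously differentiable density $f$, with $f',f'',f'''$ integrable. The score $\Lambda=-f'/f$ is strictly increasing.*

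The normal and logistic laws are examples. For $0<c<\sup\Lambda$, Huber's score is $\psi_c=\max\{\min(\Lambda,c),-c\}$. For the normal law it is proportional to the derivative of the Huber loss. Put

$$v_c=\int\psi_c^2\,dF,\qquad \kappa_c=\int(\Lambda-c)_+\,dF,\qquad d_c=\int\psi_c\Lambda\,dF=v_c+2c\kappa_c .$$

The associated location estimator has asymptotic standard deviation $\sigma_c=\sqrt{v_c}/d_c$. Its bias per unit of Kolmogorov distance is $\beta_c=2c/d_c$. As $c\to0$, we have $\sigma_c\to1/\{2f(0)\}$ and $\beta_c\to1/f(0)$.

Fix $r>0$. The ratio $\sqrt{v_c}/\kappa_c$ increases continuously from $0$ to $\infty$. Hence, for each $\nu>0$, there is a unique $c=c(\nu)$ with $\nu\kappa_c=r\sqrt{v_c}$.

**Lemma 1 (Modulus).** *The infimum $\omega(\nu)=\inf_c(\sigma_c\nu+\beta_cr)$ is attained at $c(\nu)$ and equals $\nu/\sqrt{v_{c(\nu)}}$.*

We write $\|\cdot\|$ for the Euclidean or operator norm, $\|\cdot\|_F$ for the Frobenius norm and $|\cdot|_\infty$ for the largest absolute entry. Constants $C$ do not depend on the sample size.

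### 3.2. Sketch of the construction

Lemma 1 has two readings. Nature can make a signal of size $\omega(\nu)$ as hard to estimate as a signal of size $\nu$ in standard normal noise, by removing the tails of the score. The statistician can use the same clipped score to turn the data into signal, plus noise of level $\sigma_c$, plus a bias of size at most $\beta_cr$.

The main task is to find a denoiser for which no bias is more harmful than a plain attenuation of the signal. The two bounds then meet. The resulting formula resembles the hardest-subproblem formulas of Donoho [9].

## 4. Robust inference on an arbitrary sieve

For a random vector $h$ and an independent standard normal vector $Z$, let

$$\operatorname{mmse}(s)=E\|h-E(h\mid\sqrt s\,h+Z)\|^2 .$$

**Theorem 1.** *Fix $c$ and $g^0\in\mathbb R^n$. Let $h$ be a random vector with $|h|_\infty\le\alpha\le\min\{1,1/(2c)\}$. Given $h$, let the $y_i-g_i^0$ be independent with densities $f(1+h_i\psi_c)$. The following hold with $C$ depending only on $f$ and $c$.*

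*(i) Given $h$, and for every $g\in\mathbb R^n$, the total variation distance between the law of $y_i-g_i$ and $F$ is at most*

$$(\kappa_c+C\alpha)|h_i|+f(0)|g_i-g_i^0-h_i| .$$

*(ii) For every estimator $\hat h$ and every $\delta>0$,*

$$E\|\hat h(y)-h\|^2\ge\operatorname{mmse}(v_c+\delta)-C\alpha\delta^{-1}E\|h\|^2 .$$

The theorem turns a Bayes risk in Gaussian noise into a robust lower bound. It requires neither convexity of the sieve nor independence of the coordinates of $h$. The perturbation $f(1+h_i\psi_c)$ comes from robust testing; see Rieder [25]. The proof of (ii) uses the channel universality idea found in Krzakala et al. [18].

## 5. Application to dimensionality reduction

### 5.1. Semiparametric factor model

Consider the model of [6, 22], with any intercept counted among the factors:

$$y_{tj}=M_{tj}+\epsilon_{tj},\qquad M_{tj}=\sum_{l=1}^L\mathcal Z_{t,l}\,m_l(\xi_j),\qquad t\le T,\quad j\le J .$$

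The factors are nonrandom. The loading vectors $(m_l(\xi_j))_j$ lie in the range of a known $J\times K$ matrix $\Phi$ with orthonormal columns. The ordinary factor model is the case $\Phi=I$. Limits are taken as $T\to\infty$, and $L$ is fixed.

**Assumption A1.** *$K/T\to a\in(0,\infty)$, and $K\le J\le T^{\theta}$ for some $\theta<3$. The rows of $\Phi$ have squared norm at most $CK/J$.*

Put

$$\tau=(TK)^{1/4},\qquad p=a^{1/2}+a^{-1/2},$$

and fix a sequence $\mu$ with $\log^2T\le\mu=T^{o(1)}$.

**Assumption A2.** *$M$ belongs to the set $\mathcal G$ of matrices of rank at most $L$ with the following properties: $M=M\Phi\Phi^\top$; $|M|_\infty\le\mu$; and the projections on the column and row spaces of $M$ have diagonal entries at most $\mu/T$ and $\mu/J$, respectively.*

**Definition 1 (Neighborhood).** *$\mathcal V_r$ consists of the laws of independent errors whose Kolmogorov distances $\eta_{tj}=\sup_u|F_{tj}(u)-F(u)|$ satisfy*

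$$\sum_{t,j}\eta_{tj}^2\le r^2L\tau^2,\qquad \max_{t,j}\eta_{tj}\le\mu/\sqrt T .$$

The $F_{tj}$ need not be symmetric or have moments. For large $T$, the neighborhood contains every model in which each cell is replaced, independently and with the probability (2.1), by a draw from an arbitrary cell-specific law. As in [5, 24], the distance is measured conditionally on the design, whereas [6] uses the joint law of response and covariate.

The maximal risk of a possibly randomized estimator over $\mathcal G'\subset\mathcal G$ is

$$\mathfrak R(\hat M,\mathcal G')=\sup_{M\in\mathcal G'}\ \sup_{\mathcal V_r}\ \frac{E\|\hat M-M\|_F^2}{L\tau^2}.$$

We need three functions from the theory of spiked matrices:

$$\ell(\nu)=(\nu^2+p+\nu^{-2})^{1/2},\qquad \rho(\nu)=\frac{(\nu-\nu^{-3})_+}{\ell(\nu)},\qquad e(\nu)=1-\rho(\nu)^2 .$$

We set $\rho(0)=0$. On $(1,\infty)$, the function $\ell$ is increasing and $\ell'=\rho$. For $\nu\ge1$,

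$$\nu^2e(\nu)=\frac1{H(\nu^{-2})},\qquad H(x)=\frac{1+px+x^2}{p+3x-x^3}=x+\frac{(1-x^2)^2}{p+3x-x^3}.$$

Since $e=1$ on $[0,1]$, it follows that for all $\nu>0$,

$$\frac p{\nu^2+p}<e(\nu)\le\min\Big\{1,\ \frac p{\nu^2},\ \frac{p+2}{\nu^2+p}\Big\}.\tag{5.1}$$

### 5.2. Estimation

*Step 1: pilot.* Truncate the data to $[-2\mu,2\mu]$ and call the result $Y'$. Split the rows into two groups by independent fair coins, and do the same for the columns. For a cell $(t,j)$, let $I$ be the row group not containing $t$, and let $I'$ be the column group not containing $j$.

Discard the singular values of $Y'_{I,I'}$ that are at most $\mu^3\sqrt J$, and let $G$ be the pseudo-inverse of the resulting matrix. Define $\tilde M_{tj}$ as $Y'_{t,I'}\,G\,Y'_{I,j}$, truncated to $[-\mu,\mu]$. This is the block prediction formula used by Owen and Perry [21].

*Step 2: pseudo-observations.* As in one-step Huber estimation (Bickel [4]), put

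$$\tilde y_{tj}=\tilde M_{tj}+d_c^{-1}\psi_c(y_{tj}-\tilde M_{tj}),\qquad X=\frac{\tilde Y\Phi}{\sigma_c\tau}.$$

We say that an event holds *with overwhelming probability* (w.o.p.) if its complement has probability $O(T^{-k})$ for every $k$, uniformly over $\mathcal G$ and $\mathcal V_r$.

**Lemma 2 (Linearization).** *Assume A1–A2, fix $c$, and let the error law be in $\mathcal V_r$. On a suitable probability space,*

$$X=\Theta+B+W+R,\qquad \Theta=\frac{M\Phi}{\sigma_c\tau},\qquad W=\frac{Z\Phi}{\tau}.$$

*The entries of $Z$ are independent copies of $\psi_c(\epsilon)/\sqrt{v_c}$ with $\epsilon\sim F$. The matrix $B$ is nonrandom, with $\|B\|_F^2\le Lr^2\beta_c^2/\sigma_c^2$. Finally, $\|R\|=o(1)$ w.o.p.*

*Step 3: shrinkage.* This step needs a further assumption.

**Assumption A3.** *Either $1/2\le a\le2$, or $1/10\le a\le10$ and $r\ge1$.*

The tuning constants are determined by the equation

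$$\frac{xH'(x)}{H(x)}=\frac{2c\kappa_c}{d_c},\qquad x=\nu^{-2},\quad c=c(\nu).\tag{5.2}$$

**Lemma 3 (Basic inequality).** *Under A3, equation (5.2) has a root $\nu_*>1$. If $a\notin[1/2,2]$, the root can and will be taken with $\nu_*^{-2}>3/5$. Put $x_*=\nu_*^{-2}$, $c=c(\nu_*)$ and*

$$\gamma=\frac1{H'(x_*)},\qquad A=\frac1{H(x_*)-x_*/\gamma},\qquad \nu_0=\{A(\gamma-1)/\gamma\}^{1/2}.$$

*Then $\gamma>1$, $\nu_0>1$ and*

$$\sigma_c^2A+\gamma r^2\beta_c^2=\omega(\nu_*)^2e(\nu_*).\tag{5.3}$$

*Let $\chi$ be continuous with values in $[0,1]$, equal to zero on a neighborhood of $[0,1]$ and to one on $[\nu_0,\infty)$. The function*

$$\zeta(\nu)=\chi(\nu)\,\nu\,\min\Big\{\frac{\gamma\rho(\nu)}{\gamma-1+\rho(\nu)^2},\ \sqrt\gamma\Big\}$$

*satisfies, for all $\nu\ge0$,*

$$\zeta(\nu)^2\le\gamma\nu^2,\qquad \frac{\{\gamma\nu-\zeta(\nu)\rho(\nu)\}^2}{\gamma-1}+\zeta(\nu)^2-\gamma\nu^2\le A.\tag{5.4}$$

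Use this $c$ in Step 2, and let $(\hat\ell_k,\hat u_k,\hat v_k)$ be the singular triples of $X$. With $\ell^{-1}$ the inverse of $\ell$ on $[1,\infty)$, define

$$\mathcal S(X)=\sum_{k:\,\hat\ell_k>\ell(1)}\zeta\{\ell^{-1}(\hat\ell_k)\}\,\hat u_k\hat v_k^\top,\qquad \hat M^*=\sigma_c\tau\,\mathcal S(X)\Phi^\top .$$

The computation requires five singular value decompositions.

We also consider the *one-step Huber sieve estimator* $\hat M^c$. It is the least squares fit to $\tilde Y$ among matrices of rank at most $L$ whose rows lie in the range of $\Phi$.

### 5.3. Asymptotics

Define

$$\mathcal R=\sup_{\nu>0}\ \inf_c\ (\sigma_c\nu+\beta_cr)^2\{1-\rho(\nu)^2\},\qquad \mathcal R_\infty=\inf_c\ (p\sigma_c^2+r^2\beta_c^2).$$

**Theorem 2 (Factors of arbitrary strength).** *Under A1–A2,*

$$\liminf\ \inf_{\hat M}\mathfrak R(\hat M,\mathcal G)\ \ge\ \mathcal R\ >\ \mathcal R_\infty,$$

*where the infimum is over all estimators. If A3 also holds, then*

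$$\lim\ \inf_{\hat M}\mathfrak R(\hat M,\mathcal G)=\lim\mathfrak R(\hat M^*,\mathcal G)=\mathcal R=\omega(\nu_*)^2e(\nu_*).$$

Next, let $s_T/\tau\to\infty$ with $s_T\le\sqrt{TJ}$. Let $\mathcal G_\infty$ consist of the matrices in $\mathcal G$ whose $L$-th singular value is at least $s_T$.

**Theorem 3 (Strong factors).** *Assume A1–A2, and let $c$ solve $p\kappa_c=2cr^2$. Then*

$$\lim\ \inf_{\hat M}\mathfrak R(\hat M,\mathcal G_\infty)=\lim\mathfrak R(\hat M^c,\mathcal G_\infty)=\mathcal R_\infty=p/d_c .$$

**Theorem 4 (Effects of false factors).** *Assume A1–A2.*

*(i) Every estimator of rank at most $L$ satisfies*

$$\liminf\mathfrak R(\hat M,\mathcal G)\ge\frac{3r^2}{2f(0)^2},\qquad\text{whereas}\qquad \mathcal R\le\frac{(r+\sqrt p/2)^2}{f(0)^2}.$$

*In particular, if $1/10\le a\le10$ and $r\ge5$, no such estimator is asymptotically minimax.*

*(ii) If $F$ is standard normal, $p\ge70$ and $r^2=6p/\pi$, then $\liminf\inf_{\hat M}\mathfrak R(\hat M,\mathcal G)>\mathcal R$.*

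*Some comments.* (1) For $a=1$ we have $H(x)=1/(2-x)$, and Theorem 2 gives

$$\mathcal R=\frac1{v_c}+\frac1{v_c+4c\kappa_c},\qquad\text{where } 4cr^2v_c=\kappa_c(v_c+4c\kappa_c).$$

For the normal law and $r=1$, this yields $c\approx0.32$ and the value quoted in Section 2.2.

(2) The constant $\mathcal R_\infty$ is the variance plus squared bias criterion of infinitesimal robustness. Theorem 3 makes it a bound for all estimators. The mechanism is that of Pinsker [23]: in high dimension, a Gaussian prior satisfies a quadratic constraint with high probability.

(3) The shrinker of [12, 26] is $\nu\rho(\nu)$. Beyond the cutoff $\nu_0$, ours is larger, to compensate for attenuation by the contamination. The cap $\sqrt\gamma\,\nu$ limits the harm done by a false factor.

(4) Theorem 4(i) applies to every M-estimator on the rank-$L$ sieve, whatever its loss function. For $1/10\le a\le10$, such an estimator loses a factor of at least $3/2$ in the limit $r\to\infty$. Theorem 4(ii) shows that A3 cannot simply be deleted from Theorem 2.

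## 6. Conclusion and outlook

Under A1–A3, no estimator improves asymptotically on Huber's score followed by a suitable shrinkage, in terms of maximal risk over $\mathcal V_r$. For strong factors the shrinkage and A3 are unnecessary.

Several questions remain open. We do not know the minimax constant over $\mathcal G$ outside A3, and we do not claim that its numerical limits are sharp. For the smaller gross-error model with a common contamination probability, our results give only upper bounds. Theorem 3 concerns the one-step estimator, and we have not proved it for the fully iterated M-estimator. Finally, the procedures use $F$ and $r$, and adaptation to them is not studied.

## Appendix A: Proofs of Theorems

**Proof of Theorem 1.** (i) Taylor's formula gives $\|f(\cdot-h_i)-f(1+h_i\Lambda)\|_1\le h_i^2\|f''\|_1/2$. Moreover, $\frac12\|h_if(\Lambda-\psi_c)\|_1=\kappa_c|h_i|$. A shift by $u$ moves $F$ by at most $|u|\,\|f'\|_1/2=f(0)|u|$ in total variation. The triangle inequality gives the claim.

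(ii) Write $v=v_c$, and let $\mathcal I$ denote mutual information. First consider a scalar input $\xi$ with $|\xi|\le\alpha$. We claim that the channels $\xi\mapsto f(1+\xi\psi_c)$ and $\xi\mapsto\mathcal N(\sqrt v\,\xi,1)$ both have mutual information

$$\tfrac v2\operatorname{Var}\xi+O(\alpha E\xi^2).\tag{A.1}$$

For the first channel, the information is $Ek(\xi)-k(E\xi)$, where

$$k(u)=\int(1+u\psi_c)\log(1+u\psi_c)\,dF=vu^2/2+O(|u|^3).$$

For the second, we may center $\xi$. The information is at most $\frac v2\operatorname{Var}\xi$. The Donsker–Varadhan inequality, with test function $\sqrt v\,\xi y-v\xi^2/2$, bounds it below by $\frac v2\operatorname{Var}\xi-\log E\exp(v\xi\xi')$, where $\xi'$ is an independent copy. The last term is $O\{(\operatorname{Var}\xi)^2\}$. This proves (A.1).

Now put $y'=\sqrt\delta\,h+Z'$ with independent standard normal noise, and let $\mathcal I_G(s)=\mathcal I(h;\sqrt s\,h+Z)$. Replace the $y_i$ one at a time by $\sqrt v\,h_i+Z_i$. At each step, apply the chain rule and (A.1) conditionally on all the other observations. This gives

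$$|\mathcal I(h;y)-\mathcal I_G(v)|+|\mathcal I(h;y,y')-\mathcal I_G(v+\delta)|\le C\alpha E\|h\|^2 .$$

The Gaussian channel bound, applied conditionally on $y$, gives

$$\mathcal I(h;y,y')-\mathcal I(h;y)\le\tfrac\delta2E\|h-E(h\mid y)\|^2 .$$

By Guo et al. [13], $\mathcal I_G'=\operatorname{mmse}/2$. Since $\operatorname{mmse}$ is nonincreasing, $\mathcal I_G(v+\delta)-\mathcal I_G(v)\ge\frac\delta2\operatorname{mmse}(v+\delta)$. The three bounds prove (ii). □

The remaining proofs use Lemmas 5 and 6 of Appendix B and two elementary facts.

*Delocalized frames.* For fixed $q$, let $(u_k)_{k\le q}$ and $(v_k)_{k\le q}$ be independent uniformly distributed orthonormal frames in $\mathbb R^T$ and $\mathbb R^K$. By concentration on the sphere, A1 and a union bound, the event

$$\mathcal E=\Big\{\max_k|u_k|_\infty^2\le C\log T/T,\quad \max_k|\Phi v_k|_\infty^2\le C\log T/J\Big\}$$

has probability tending to one. On $\mathcal E$, a combination of the $u_k(\Phi v_k)^\top$ with coefficients $O(\tau)$ has entries $O(\log T/\sqrt J)=o(\mu/\sqrt T)$. If it has at most $L$ terms, it lies in $\mathcal G$ for large $T$.

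*Conditioning a prior.* Suppose that $E\|h\|_F^4=O(\tau^4)$, and that $\|h\|_F\le C\tau$ on an event of probability tending to one. Conditioning on this event lowers $\operatorname{mmse}(s)$ by at most $o(\tau^2)$. To see this, use the conditioned Bayes rule, whose norm is at most $C\tau$, in the unconditioned problem.

**Proof of Theorem 2.** *Lower bound.* Fix $\nu>1$, $c=c(\nu)$, $\delta>0$ and $\nu\ge\nu_1>\dots>\nu_L>1$. Take $g^0=0$ and the prior

$$M=h=\frac{\tau}{\sqrt{v_c+\delta}}\sum_{k\le L}\nu_ku_k(\Phi v_k)^\top,$$

conditioned on $\mathcal E$. Generate the data as in Theorem 1. Then $M\in\mathcal G$. By Theorem 1(i), for large $T$ we have $\max\eta_{tj}\le\mu/\sqrt T$ and

$$\sum\eta_{tj}^2\le\{\kappa_c+o(1)\}^2\frac{\nu^2L\tau^2}{v_c+\delta}\le r^2L\tau^2 .$$

Thus the error law belongs to $\mathcal V_r$ for every realization of $M$.

In the Gaussian experiment with parameter $v_c+\delta$, a sufficient statistic is $\sum\nu_ku_kv_k^\top+W$, with Gaussian $W$. Theorem 1(ii) and Lemma 6 give

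$$\liminf\ \inf_{\hat M}\mathfrak R(\hat M,\mathcal G)\ge\frac1{L(v_c+\delta)}\sum_k\nu_k^2e(\nu_k).$$

Let $\nu_k\to\nu$ and $\delta\to0$. By Lemma 1, the bound becomes $\omega(\nu)^2e(\nu)$. Its supremum over $\nu>1$ is $\mathcal R$, because $\omega$ is nondecreasing, $e$ is continuous and $e=1$ on $[0,1]$.

*Strict inequality.* Let $p\kappa_c=2cr^2$ and $\nu=r\sqrt{v_c}/\kappa_c$, so that $c=c(\nu)$. By Lemma 1 and (5.1),

$$\mathcal R\ge\frac{\nu^2e(\nu)}{v_c}>\frac{p}{v_c+p\kappa_c^2/r^2}=\frac p{d_c}=p\sigma_c^2+r^2\beta_c^2\ge\mathcal R_\infty.\tag{A.2}$$

*Upper bound.* Take any sequence of signals in $\mathcal G$ and of error laws in $\mathcal V_r$. In the notation of Lemma 2, let $N=\Theta+B$ have singular triples $(\nu_k,u_k,v_k)$. Write $\zeta_k=\zeta(\nu_k)$, $\rho_k=\rho(\nu_k)$ and $\bar N=\sum\zeta_k\rho_ku_kv_k^\top$. Lemma 5 gives $\|\mathcal S(X)-\Theta\|_F^2=\mathcal L+o_P(1)$, where

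$$\mathcal L=\sum_k\zeta_k^2-2\langle\bar N,\Theta\rangle+\|\Theta\|_F^2 .$$

Since $B=N-\Theta$,

$$\mathcal L-\gamma\|B\|_F^2=\sum_k(\zeta_k^2-\gamma\nu_k^2)+2\langle\gamma N-\bar N,\Theta\rangle-(\gamma-1)\|\Theta\|_F^2 .$$

The rank of $\Theta$ is at most $L$. By von Neumann's trace inequality, the last two terms add up to at most

$$\sum_{k\in\mathcal K}\frac{(\gamma\nu_k-\zeta_k\rho_k)^2}{\gamma-1}$$

for some set $\mathcal K$ of $L$ indices. Apply the second inequality of (5.4) for $k\in\mathcal K$, and the first for $k\notin\mathcal K$. This yields $\mathcal L\le\gamma\|B\|_F^2+LA$.

The loss $\|\mathcal S(X)-\Theta\|_F^2$ is bounded by a constant w.o.p., by Lemma 5. It is always bounded by a power of $T$, since $|\tilde Y|_\infty\le\mu+C$. We may therefore take expectations. Using $\|\hat M^*-M\|_F=\sigma_c\tau\|\mathcal S(X)-\Theta\|_F$ and (5.3), we obtain

$$\limsup\mathfrak R(\hat M^*,\mathcal G)\le\gamma r^2\beta_c^2+\sigma_c^2A=\omega(\nu_*)^2e(\nu_*)\le\mathcal R .$$

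Together with the lower bound, this proves the theorem. □

**Proof of Theorem 3.** *Upper bound.* Let $c$ be arbitrary, and put $\Xi=B+W+R$. By (B.2) below, $\|\Xi\|\le C$ w.o.p. Let $X_L$ be the best rank-$L$ approximation of $X$, so that $\hat M^c=\sigma_c\tau X_L\Phi^\top$.

Let $P,Q$ project on the orthogonal complements of the column and row spaces of $\Theta$. Define $\hat P,\hat Q$ likewise for $X_L$. Weyl's inequality gives $\|\hat P\Theta\|,\|\Theta\hat Q\|\le2\|\Xi\|$. The pseudo-inverse of $\Theta$ satisfies $\|\Theta^+\|\to0$. Hence $\hat P-P$, $\hat Q-Q$ and $\hat P\Theta\hat Q=\hat P\Theta\,\Theta^+\,\Theta\hat Q$ tend to zero in norm. Consequently

$$X_L-\Theta=\Xi-\hat PX\hat Q=\Xi-P\Xi Q+o(1).$$

The remainder has bounded rank, so it is also $o(1)$ in Frobenius norm.

The map $\Xi\mapsto\Xi-P\Xi Q$ is an orthogonal projection on a space of dimension $L(T+K-L)$, whose elements have rank at most $2L$. Thus $R$ contributes $o(1)$. The entries of $W$ are centered and uncorrelated, with variance $\tau^{-2}$. Taking expectations as before,

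$$E\|X_L-\Theta\|_F^2\le\|B\|_F^2+Lp+o(1).$$

Therefore $\limsup\mathfrak R(\hat M^c,\mathcal G_\infty)\le p\sigma_c^2+r^2\beta_c^2$ for every $c$.

*Lower bound.* Let $p\kappa_c=2cr^2$ and $\vartheta^2<r^2/(p\kappa_c^2)$. Fix frames in $\mathcal E$ with $q=L$, and let $U,V$ have columns $u_k$ and $\Phi v_k$. Let $G_1,G_2$ be independent matrices with $L$ independent centered Gaussian columns, of covariances $\vartheta^2(I-UU^\top)$ and $\vartheta^2(\Phi\Phi^\top-VV^\top)$. With $s=s_T$, put

$$M=s(U+G_1/s)(V+G_2/s)^\top=g^0+h+G_1G_2^\top/s,$$

where $g^0=sUV^\top$ and $h=G_1V^\top+UG_2^\top$. The matrix $h$ is isotropic Gaussian, with variance $\vartheta^2$, on a space of dimension $L(T+K-2L)\sim Lp\tau^2$.

Condition on the following event, whose probability tends to one:

- the rows of $G_1$ and $G_2$ have squared norms at most $C\log T$ and $CK\log T/J$, respectively;
- $\|G_1\|_F^2+\|G_2\|_F^2=\|h\|_F^2\le\{1+o(1)\}\vartheta^2Lp\tau^2$.

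The matrices $U+G_1/s$ and $V+G_2/s$ have Gram matrices at least $I$. Their squared row norms are $O(\log T/T)$ and $O(\log T/J)$. Hence $M\in\mathcal G_\infty$.

Both $h$ and $G_1G_2^\top/s$ have entries $O(\log T/\sqrt J)$, and $\|G_1G_2^\top/s\|_F=o(\tau)$. Generate the data as in Theorem 1. By part (i) and the choice of $\vartheta$, the error law is in $\mathcal V_r$ for large $T$. By part (ii), the lower limit of the minimax risk is at least

$$\frac{p\vartheta^2}{1+(v_c+\delta)\vartheta^2}.$$

Let $\delta\to0$ and $\vartheta^2\to r^2/(p\kappa_c^2)$. By the equalities in (A.2), the bound becomes $p/d_c=p\sigma_c^2+r^2\beta_c^2$. The upper bound holds for every clipping constant, so this value is $\mathcal R_\infty$. □

**Proof of Theorem 4.** (i) Fix frames in $\mathcal E$ with $q=2L$, and put $s^2=2r^2\tau^2/f(0)^2$. Define

$$M_1=s\sum_{k\le L}u_k(\Phi v_k)^\top,\qquad M_2=s\sum_{k>L}u_k(\Phi v_k)^\top,\qquad \bar M=(M_1+M_2)/2 .$$

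Let the data be $\bar M$ plus independent errors with law $F$. Since $f(0)^2\|M_i-\bar M\|_F^2=r^2L\tau^2$, this law is admissible for both $M_1$ and $M_2$. If $\hat M$ has rank at most $L$, the Eckart–Young theorem gives

$$\frac12\sum_{i=1}^2\|\hat M-M_i\|_F^2=\|\hat M-\bar M\|_F^2+\frac{Ls^2}2\ge\frac{3Ls^2}4 .$$

This is the first bound.

Letting $c\to0$ gives $\omega(\nu)\le(\nu/2+r)/f(0)$, and (5.1) then gives the bound on $\mathcal R$. If $1/10\le a\le10$, then $p<3.5$, so $(r+\sqrt p/2)^2<3r^2/2$ for $r\ge5$. Theorem 2 gives the last assertion.

(ii) Take $q=4L$ and distinct numbers $\nu_k\in(1,\sqrt p]$. Let $h=\tau\sum_{k\le q}\nu_ku_k(\Phi v_k)^\top$, with random frames conditioned on $\mathcal E$. Let $M$ be four times the sum of $L$ of these terms, chosen uniformly at random. Then $M\in\mathcal G$ and $E(M\mid h)=h$.

Let the data be $h$ plus standard normal noise. Since $\|M-h\|_F^2\le12pL\tau^2$ and $f(0)^2=1/(2\pi)$, the error law is in $\mathcal V_r$. The Bayes risk is $E\|M-h\|_F^2+\operatorname{mmse}(1)$.

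Apply Lemma 6 and let $\nu_k\to\sqrt p$. By (5.1), the lower limit of the minimax risk is at least $12p+4p\,e(\sqrt p)\ge14p$. On the other hand, (5.1) and the Cauchy–Schwarz inequality give

$$\mathcal R\le2\pi(p+2)\sup_\nu\frac{(\nu/2+r)^2}{\nu^2+p}\le(p+2)(12+\pi/2)<14p .\qquad\square$$

## Appendix B: Additional technical material

### B.1. The modulus and the shrinker

**Proof of Lemma 1.** Let $c=c(\nu)$. For any $c'$,

$$d_{c'}=\int\psi_{c'}\psi_c\,dF+\int\psi_{c'}(\Lambda-\psi_c)\,dF\le\sqrt{v_{c'}v_c}+2c'\kappa_c,$$

with equality at $c'=c$. Multiply by $\nu/(d_{c'}\sqrt{v_c})$. □

**Proof of Lemma 3.** *Shape of $H$.* Put $u=1-x^2$ and $Q=p+3x-x^3$. Then

$$H'=1-\frac{4xu}Q-\frac{3u^3}{Q^2},\qquad H''=\frac{(12x^2-4)Q^2+30xu^2Q+18u^4}{Q^3}.$$

So $H(1)=H'(1)=1$, $H'<1$ on $[0,1)$, and $H''>0$ on $[3^{-1/2},1]$. For $x<3^{-1/2}$, solving the quadratic in $Q$ shows that $H''>0$ exactly when

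$$p<\frac{u^2}{1-3x^2}\cdot\frac{15x+3\sqrt{8+x^2}}4-3x+x^3 .$$

The factor $u^2/(1-3x^2)$ is at least one and increasing. The right side therefore has derivative at least $15/4-3>0$, and it equals $3/\sqrt2$ at zero.

Thus $H$ is concave and then strictly convex. It is strictly convex on all of $[0,1]$ if $p\le3/\sqrt2$, that is, if $1/2\le a\le2$.

*The root.* For $c=c(\nu)$, put $b=r\beta_c/\sigma_c=2cr/\sqrt{v_c}$. Then $b\ge2r$, and the right side of (5.2) equals $b/(\nu+b)$. At $x=1$ the left side equals one and exceeds the right side.

As $\nu\to\infty$, we have $\kappa_c\to0$, and the left side is $O(x)=O(\kappa_c^2/v_c)$. Its ratio to the right side is $O(\kappa_c/c+\kappa_c^2/v_c)$, which tends to zero. Hence a root $x_*\in(0,1)$ exists. At any such root $0<H'(x_*)<1$, so $\gamma>1$.

We next show that

$$H(x)-x/\gamma\ge1/A\quad\text{on }[0,1],\text{ with strict inequality at }x=1.\tag{B.1}$$

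This says that the tangent at $x_*$ lies below $H$. For $1/2\le a\le2$ it follows from strict convexity.

In the other case, $2\le p\le3.5$ and $r\ge1$. The tangent at $x$ has intercept $\iota(x)=H(x)-xH'(x)$. At $x=3/5$,

$$Q=p+1.584,\qquad H=0.6+\frac{0.4096}Q,\qquad \iota=\frac{1.3312}Q+\frac{0.4718592}{Q^2}.$$

On the stated range, $p/Q$ is increasing in $p$, while $p/Q^2$ and $\iota/H$ are decreasing. Therefore $p\iota\le0.917+0.074<1$ and $\iota/H\ge0.41$.

At $x=3/5$, the left side of (5.2) is thus at most $0.59$. The right side is at least $2/(2+\sqrt{5/3})>0.6$. So there is a root $x_*\in(3/5,1)$, which lies in the convex region.

In that region $\iota$ decreases, so $\iota(x_*)<1/p=H(0)$. The tangent at $x_*$ is below $H$ on the convex region and at zero. It is therefore below $H$ on the concave region too. This proves (B.1). Its strict form at $x=1$ gives $\nu_0>1$.

*Identity (5.3).* Write $e_*=e(\nu_*)=x_*/H(x_*)$. Equation (5.2) reads $\gamma b=e_*(\nu_*+b)$. Hence

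$$A=\frac{\nu_*^2e_*}{1-e_*/\gamma}=\nu_*e_*(\nu_*+b),\qquad A+\gamma b^2=e_*(\nu_*+b)^2 .$$

Multiply by $\sigma_c^2$ and use Lemma 1.

*Concavity of $\nu\rho(\nu)$ on $(1,\infty)$ for $p\le4$.* Let dots denote derivatives with respect to $\log\nu$, and put $w=(p^2-4)/\ell^4\in[0,1)$. Then $\nu\rho=\dot\ell$ and

$$\dot\ell^{\,2}=\ell^2(1-2p/\ell^2+w),\qquad \ddot\ell=\ell(1-w),\qquad \dddot\ell=\dot\ell(1+3w).$$

Concavity means $\dddot\ell\le\ddot\ell$. After squaring, this becomes

$$9w+14w^2+9w^3\le(2p/\ell^2)(1+3w)^2 .$$

The left side is at most $9w(1+w)^2$. For $p\le4$ we have $2p/\ell^2\ge4\sqrt{w/3}$. It therefore suffices to show that

$$9\sqrt w\,(1+w)^2/(1+3w)^2\le4/\sqrt3 .$$

The derivative of this function has the sign of $(1-w)(1-3w)$, and equality holds at $w=1/3$. This proves concavity.

*Inequalities (5.4).* The first is immediate. For the second, put

$$V(\nu,z)=\frac{(\gamma\nu-z\rho)^2}{\gamma-1}+z^2-\gamma\nu^2 .$$

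This convex quadratic in $z$ is minimized at $z_1=\gamma\nu\rho/(\gamma-1+\rho^2)$. If $\nu\le\nu_0$, then $0\le\zeta\le z_1$ gives

$$V(\nu,\zeta)\le V(\nu,0)=\gamma\nu^2/(\gamma-1)\le A .$$

For $\nu\ge1$, (B.1) gives $V(\nu,z_1)=1/\{H(x)-x/\gamma\}\le A$.

It remains to treat the open set where $z_1>\sqrt\gamma\,\nu$. Its closure is compact in $(1,\infty)$, because $z_1/\nu$ tends to $0$ at $\nu=1$ and to $1$ at infinity. On each component,

$$V(\nu,\sqrt\gamma\,\nu)=\frac{\gamma}{\gamma-1}(\sqrt\gamma\,\nu-\nu\rho)^2$$

is the square of a positive convex function. Its maximum is attained at an endpoint. There $\sqrt\gamma\,\nu=z_1$, so the bound $A$ holds. □

### B.2. The pseudo-observations

**Proof of Lemma 2.** *The pilot.* Put $\Xi=Y'-M$. Its entries are independent and bounded by $3\mu$. Each is a monotone function of $\epsilon_{tj}$, with total variation $4\mu$, that equals $\epsilon_{tj}$ on $[-\mu,\mu]$. Since $F$ is symmetric with exponential tails, $|E\Xi_{tj}|\le5\mu^2/\sqrt T$ for large $T$. Hoeffding's inequality and a net argument give, w.o.p.,

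$$\|\Xi\|\le C\mu^2\sqrt J\le\lambda:=\mu^3\sqrt J .$$

Let the columns of $U$ be an orthonormal basis of the column space of $M$. Its rows satisfy $\sum_t\|U_t\|^4\le L\mu/T$. By Hoeffding's inequality, $U_I^\top U_I$ has eigenvalues at least $1/4$ w.o.p., for both row groups. The same argument applies to the column groups.

Write $M_0=M_{I,I'}$. There are consequently vectors $w,w'$ with $\|w\|^2\le4\mu/T$ and $\|w'\|^2\le4\mu/J$ such that

$$M_{t,I'}=w^\top M_0,\qquad M_{I,j}=M_0w',\qquad M_{tj}=w^\top M_0w' .$$

For instance, $w=U_I(U_I^\top U_I)^{-1}U_t$.

When $\|\Xi_{I,I'}\|\le\lambda$, the matrix $G$ has rank at most $L$ and norm at most $1/\lambda$. Substituting $M_0=Y'_{I,I'}-\Xi_{I,I'}$ gives

$$\|GM_0\|\le2,\qquad \|M_0G\|\le2,\qquad \|M_0GM_0-M_0\|\le5\lambda .$$

Given the split, $\Xi_{t,I'}$ and $\Xi_{I,j}$ are independent of $G$. By the bound on their means and Hoeffding's inequality, their projections on the column and row spaces of $G$ have norms at most $C\mu^2\sqrt{J/T}$ and $C\mu^2$, respectively, w.o.p.

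Before truncation, the error of the pilot is

$$w^\top(M_0GM_0-M_0)w'+\Xi_{t,I'}GM_0w'+w^\top M_0G\,\Xi_{I,j}+\Xi_{t,I'}G\,\Xi_{I,j}.$$

Each term is $O(\mu^4/\sqrt T)$, and truncation does not increase the error. Hence $\delta=\tilde M-M$ satisfies $|\delta|_\infty\le C\mu^4/\sqrt T$ w.o.p.

*The expansion.* Index the cells by $i$. Write $\epsilon_i=F_i^{-1}(\upsilon_i)$ and $\epsilon_i^0=F^{-1}(\upsilon_i)$, with independent uniform variables $\upsilon_i$. Then $|F(\epsilon_i)-\upsilon_i|\le\eta_i$. Both $\psi_c$ and $\psi_c\circ F^{-1}$ are Lipschitz. Therefore

$$\xi_i=\psi_c(\epsilon_i-\delta_i)-\psi_c(\epsilon_i^0)\quad\text{satisfies}\quad|\xi_i|\le C(\eta_i+|\delta_i|).$$

Fix one of the four blocks, and condition on the split and on the data outside the block. On the block, $\delta$ is then fixed and the $\xi_i$ are independent. Integration by parts gives their conditional means:

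$$\bar\xi_i=\int\psi_c(u)f(u+\delta_i)\,du-\int(F_i-F)(u)\,\psi_c'(u-\delta_i)\,du .$$

The first integral is $-d_c\delta_i+O(|\delta_i|^3)$, because $\psi_cf$ and $\psi_cf''$ are odd.

Put $b_i=-d_c^{-1}\int(F_i-F)\psi_c'$, so that $|b_i|\le\beta_c\eta_i$. Translation is continuous in $L^1$. Hence, on the event that the pilot is accurate,

$$\delta_i+\bar\xi_i/d_c=b_i+O(|\delta_i|^3)+o(1)\eta_i .$$

The two remainders have Frobenius norm $O(\mu^{12}\sqrt J/T)+o(\tau)$, which is $o(\tau)$ by A1.

The centered variables $\xi_i-\bar\xi_i$ are bounded by $C\mu^4/\sqrt T$. Apply Hoeffding's inequality on each block, with nets of the unit spheres of $\mathbb R^T$ and $\mathbb R^K$. This gives $\|(\xi-\bar\xi)\Phi\|\le C\mu^4=o(\tau)$ w.o.p.

Finally, $\tilde y_i-M_i=\delta_i+\{\xi_i+\psi_c(\epsilon_i^0)\}/d_c$. The lemma follows with $Z_i=\psi_c(\epsilon_i^0)/\sqrt{v_c}$ and $B=(b_{tj})\Phi/(\sigma_c\tau)$. □

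### B.3. Random matrix calculations

In this section $W=Z\Phi/\tau$, where $Z$ is either standard normal or as in Lemma 2. For a matrix $X$, write $\breve X=\left(\begin{smallmatrix}0&X\\X^\top&0\end{smallmatrix}\right)$.

We use the following results of Brailovskaya and van Handel [7, Section 2.2]. Let $S$ be a sum of independent centered self-adjoint $d\times d$ matrices, each of norm at most $R_0$. Let $S'$ be the centered Gaussian matrix with the same covariance. Put $\sigma^2=\|ES^2\|$ and $\sigma_*^2=\sup E|\langle w,Sw'\rangle|^2$, where the supremum is over unit vectors. Then, for $t\ge0$ and $\operatorname{Im}z>0$,

$$P\Big\{\big|\|S\|-E\|S'\|\big|>C(\sigma_*t^{1/2}+R_0^{1/3}\sigma^{2/3}t^{2/3}+R_0t)\Big\}\le d\exp(-t),$$

$$\|E(z-S)^{-1}-E(z-S')^{-1}\|\le C\,\frac{R_0\sigma^2+R_0^3\log d}{(\operatorname{Im}z)^4}.$$

For $S=\breve W$ with bounded $Z$, we have $\sigma=O(1)$ and $R_0,\sigma_*=O(1/\tau)$. In the Gaussian case, $\|W\|$ concentrates and $E\|W\|\le(\sqrt T+\sqrt K)/\tau\to\ell(1)$. So in both cases, for each $\varepsilon>0$,

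$$\|W\|\le\ell(1)+\varepsilon\quad\text{w.o.p.}\tag{B.2}$$

In the Gaussian case, $E(z-\breve W)^{-1}$ is block diagonal with scalar blocks. By the Marchenko–Pastur law, the two scalars converge to the Stieltjes transforms $s_1,s_2$ that solve

$$zs_1=1+a^{1/2}s_1s_2,\qquad zs_2=1+a^{-1/2}s_1s_2 .$$

The entries of $Z$ are Lipschitz functions of standard normal variables. By the Gaussian Poincaré inequality, a bilinear form of the resolvent in unit vectors has variance $O(\tau^{-2})$. Thus in both cases, for nonrandom unit vectors $w,w'$ and $\operatorname{Im}z>0$,

$$w^\top\{(z-\breve W)^{-1}-\operatorname{diag}(s_1I_T,s_2I_K)\}w'\to0\quad\text{in probability.}\tag{B.3}$$

Parts (a) and (b) of the next lemma are the formulas of Benaych-Georges and Nadakuditi [3]. We derive them by their method, since our noise and directions do not satisfy their assumptions.

**Lemma 4.** *Let $N=\sum_{k\le q}\nu_ku_kv_k^\top$, with nonrandom orthonormal frames and fixed $\nu_1>\dots>\nu_q\ge0$, none equal to one. Suppose that exactly $q_0$ of the $\nu_k$ exceed one. The singular triples of $X=N+W$ satisfy, in probability:*

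*(a) $\hat\ell_k\to\ell(\nu_k)$ for $k\le q_0$, and $\hat\ell_{q_0+1}\le\ell(1)+o_P(1)$;*

*(b) $(u_i^\top\hat u_k)(\hat v_k^\top v_j)\to\rho(\nu_k)\mathbf 1\{i=j=k\}$ for $k\le q_0$;*

*(c) $\sum_{k>q_0}(\hat u_k^\top N\hat v_k)^2\to0$.*

*Proof.* Let $O$ have columns $(u_k,0)$ and $(0,v_k)$. Then $\breve N=O\Sigma O^\top$, where $\Sigma$ has diagonal blocks $\nu_k\left(\begin{smallmatrix}0&1\\1&0\end{smallmatrix}\right)$. Put $\Gamma(z)=O^\top(z-\breve W)^{-1}O$ and $\Omega=\mathbb C\setminus[-\ell(1),\ell(1)]$.

We argue along almost surely convergent subsequences. By (B.2), (B.3) and Vitali's theorem, $\Gamma$ converges locally uniformly on $\Omega$ to the matrix with diagonal blocks $\operatorname{diag}(s_1,s_2)$.

The product $D=s_1s_2$ satisfies $z^2=D+p+1/D$. If $|D|=1$, then $z^2\in[p-2,p+2]$, so $z\notin\Omega$. Since $D$ vanishes at infinity and $\Omega$ is connected, $|D|<1$ on $\Omega$. Hence $1-\nu^2D$ has no zero in $\Omega$ if $\nu<1$. If $\nu>1$, its zeros are $\pm\ell(\nu)$, and they are simple.

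Outside the spectrum of $\breve W$,

$$\frac{\det(z-\breve X)}{\det(z-\breve W)}=\det(I-\Sigma\Gamma)\to\prod_k(1-\nu_k^2D).$$

Hurwitz's theorem gives (a).

Next, $O^\top(z-\breve X)^{-1}O=\Gamma(I-\Sigma\Gamma)^{-1}$ converges to the matrix with diagonal blocks

$$\frac1{1-\nu_k^2D}\begin{pmatrix}s_1&\nu_kD\\\nu_kD&s_2\end{pmatrix}.$$

Differentiating $D\{\ell(\nu)\}=\nu^{-2}$ shows that the off-diagonal entry has residue $\ell'(\nu_k)/2=\rho(\nu_k)/2$ at $\ell(\nu_k)$. The corresponding eigenvector of $\breve X$ is $(\hat u_k,\hat v_k)/\sqrt2$. Integration around $\ell(\nu_k)$ gives (b).

For (c), suppose that $a\le1$; otherwise exchange the two sides. Then $s_2$ is the Stieltjes transform of a measure without atoms. The function $1-\nu_i^2D$ is bounded away from zero near $[-\ell(1),\ell(1)]$. For $\nu_i<1$ this follows from $|D|<1$. For $\nu_i>1$ it holds because $D\to\nu_i^{-2}$ forces $z^2\to\ell(\nu_i)^2$.

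The spectral measure of $\breve X$ at $(0,v_i)$ therefore converges weakly to a measure with no atom in that interval. With (a), this gives $\max_{k>q_0}(\hat v_k^\top v_i)^2\to0$. The sum in (c) is at most $\|N\|_F^2\max_{k>q_0}\sum_i(\hat v_k^\top v_i)^2$. □

The bias matrix may have full rank, and the signal may have tied, critical or diverging singular values. The next lemma covers all of these cases.

**Lemma 5.** *Let $\Theta$ and $B$ be nonrandom sequences with $\operatorname{rank}\Theta\le L$ and $\|B\|_F\le C$. Let $\|R\|=o(1)$ w.o.p. Write $N=\Theta+B=\sum\nu_ku_kv_k^\top$ for a singular value decomposition, and put $X=N+W+R$ and $\bar N=\sum\zeta(\nu_k)\rho(\nu_k)u_kv_k^\top$. Then $\|\mathcal S(X)-\Theta\|_F\le C$ w.o.p., and*

$$\|\mathcal S(X)-\Theta\|_F^2=\sum_k\zeta(\nu_k)^2-2\langle\bar N,\Theta\rangle+\|\Theta\|_F^2+o_P(1).$$

*Proof.* As $\nu\to\infty$, each of $\ell$, $\zeta$ and $\zeta\rho$ equals $\nu+O(1/\nu)$. Hence $\mathcal S(X)=X-\varphi_1(X)$ and $\bar N=N-\varphi_2(N)$. Here $\varphi_1,\varphi_2$ act on singular values, are continuous, and vanish at zero and at infinity. Thus

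$$\Delta:=\mathcal S(X)-\bar N=W+R-\varphi_1(X)+\varphi_2(N),\qquad \bar N-\Theta=B-\varphi_2(N).$$

Both matrices have bounded operator norm w.o.p.

Weyl's inequality gives $\nu_{L+k}\le C/\sqrt k$ and $\hat\ell_{L+k}\le\|W+R\|+C/\sqrt k$. Since $\zeta$ vanishes on a neighborhood of $[0,1]$, (B.2) shows that both matrices also have bounded rank w.o.p. This proves the first assertion.

For the second, it suffices to show that for nonrandom unit vectors $w,w'$,

$$\|\Delta\|_F^2-\sum_k\zeta(\nu_k)^2e(\nu_k)\to0,\qquad w^\top\Delta w'\to0\tag{B.4}$$

in probability. Indeed, the second limit gives $\langle\Delta,\bar N-\Theta\rangle\to0$, and the formula follows by expanding $\|\Delta+\bar N-\Theta\|_F^2$.

Suppose first that $R=0$ and that $N$ is as in Lemma 4, with positive $\nu_k$. Parts (a) and (b) give the first limit in (B.4). For the second, append a term with $\nu_{q+1}=0$, choosing its directions so that $w$ and $w'$ lie in the spans of the enlarged frames. Then apply (b).

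In general, pass to a subsequence along which each $\nu_k$ converges in $[0,\infty]$. Given a small $\varepsilon>0$, choose $N'$ as in the special case, with the same singular vectors as $N$, such that for large $T$

$$\sup_k\frac{|\nu_k-\nu_k'|}{\{(1+\nu_k^2)(1+\nu_k'^2)\}^{1/2}}\le\varepsilon .$$

This is done by capping the large singular values, dropping the small ones, and perturbing the rest. The displayed bound means that $\|(\mathrm i-\breve N)^{-1}-(\mathrm i-\breve N')^{-1}\|\le\varepsilon$.

Put $G=(\mathrm i-\breve N-\breve W)^{-1}$, and define $G'$ likewise from $N'$. The resolvent identity gives

$$G-G'=(I+G\breve W)\{(\mathrm i-\breve N)^{-1}-(\mathrm i-\breve N')^{-1}\}(I+\breve WG').$$

Therefore $\|(\mathrm i-\breve X)^{-1}-G'\|\le\|R\|+(1+\|W\|)^2\varepsilon$.

By the Stone–Weierstrass theorem, the odd extensions of $\varphi_1,\varphi_2$ are uniform limits of polynomials in $(\pm\mathrm i-x)^{-1}$. Let $\Delta'$ be the analogue of $\Delta$ for $N'$ and $R=0$. With probability tending to one, $\|\Delta-\Delta'\|$ is then bounded by a quantity that tends to zero with $\varepsilon$.

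The ranks of $\Delta$ and $\Delta'$ are bounded independently of $\varepsilon$, so the same holds in Frobenius norm. Finally, $\zeta^2e$ is continuous on $[0,\infty]$ and vanishes on $[0,1]$. Hence the sums in (B.4) for $N$ and $N'$ are also close. Letting $\varepsilon\to0$ proves (B.4). □

The last lemma uses the equivariance argument of Shabalin and Nobel [26].

**Lemma 6.** *Let $N=\sum_{k\le q}\nu_ku_kv_k^\top$ have independent uniformly distributed frames and fixed distinct $\nu_k>1$. Let $X=N+W$ with independent Gaussian $W$. Then*

$$\liminf E\|N-E(N\mid X)\|_F^2\ge\sum_k\nu_k^2e(\nu_k).$$

*Proof.* The posterior mean is equivariant under orthogonal transformations on the left and on the right. Changing the signs of a pair $(\hat u_k,\hat v_k)$, or of a single null vector on either side, leaves $X$ unchanged. The posterior mean is therefore a linear combination of the $\hat u_k\hat v_k^\top$. Its squared error is at least

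$$\|N\|_F^2-\sum_k(\hat u_k^\top N\hat v_k)^2 .$$

By Lemma 4, applied conditionally on the frames, this bounded quantity converges in probability to $\sum_k\nu_k^2\{1-\rho(\nu_k)^2\}$. □
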